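# The Uniformity Principle for unions of k convex symmetric sets: the sharp exponent is 1/k

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how far the Uniformity Principle of Barmish and Lagoa, and Shapiro's version for quasi-concave objectives, extend to a choice among $k$ alternatives. Suppose that a union of $k$ closed convex origin-symmetric sets misses at most a fraction $\varepsilon$ of a centered box. Then under every distribution on the box with independent even unimodal components, its complement has probability at most $C\varepsilon^{1/k}\log^{5/2}(e/\varepsilon)$, where $C$ is an absolute constant. An example in dimension $k$ attains $\varepsilon^{1/k}/6$, so the exponent cannot be improved.

**Key words.** Ambiguous Chance Constraints – Uniformity Principle – Finite Recourse – Unimodal Distributions – Log-concavity

## 1. Introduction

Let $U$ be uniformly distributed on $\Xi:=[-1,1]^n$. Let $\mathcal P$ consist of the distributions of the componentwise products $UZ$, where $Z$ takes values in $[0,1]^n$ and is independent of $U$. This is Khintchine's family, introduced by Shapiro [13]. It contains every distribution on $\Xi$ with independent even unimodal components. Other centered boxes reduce to $\Xi$ by scaling. For a closed set $S\subset\mathbb R^n$ we study the worst-case violation probability

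$$v(S):=\sup_{\mu\in\mathcal P}\mu(\mathbb R^n\setminus S), \tag{1}$$

and compare it with $v_0(S):=\Pr(U\notin S)$, which can be estimated by sampling.

Throughout, *symmetric* means symmetric about the origin. For convex symmetric $S$, the Uniformity Principle [2] states that $v(S)=v_0(S)$. Shapiro [13] extended it from indicator functions to even quasi-concave objectives. It also holds for unirectangular sets [9]. For a nonsymmetric convex set, passing to $S\cap(-S)$ gives $v(S)\le 2v_0(S)$ (cf. [10], and see [5] for a Gaussian comparison without the factor 2).

Convexity is lost when one of $k$ recourse plans can be chosen after the data are observed, as in finite adaptability [3]. If plan $j$ is feasible on $S_j$, the relevant set is $S=S_1\cup\dots\cup S_k$. We denote by $\mathcal S_k$ the class of unions of $k$ nonempty closed convex symmetric sets, not necessarily distinct. Applying the Uniformity Principle to the largest piece guarantees only $\mu(S)\ge(1-v_0(S))/k$, which never exceeds $1/k$.

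We prove that the supremum of $v(S)$, over all dimensions and all $S\in\mathcal S_k$ with $v_0(S)\le\varepsilon\le1$, lies between

$$\tfrac16\,\varepsilon^{1/k}\qquad\text{and}\qquad C\varepsilon^{1/k}\log^{5/2}(e/\varepsilon).$$

Thus uniform sampling still certifies an ambiguous chance constraint, with no dependence on the dimension, but the uniform risk must be roughly the $k$th power of the desired risk. In each fixed dimension $n\ge k$ the exact order is $\varepsilon^{1/k}$. We do not know whether the dimension-free bound needs its logarithmic factor. If $S$ may be enlarged by a factor $1+\delta$, with $0<\delta\le1/4$, the comparison becomes linear. Its best constant is then $\delta^{1-k}$, up to a factor exponential in $k$.

## 2. Derivations

Conditioning on $Z$ shows that $v(S)$ is the supremum of $\Pr(zU\notin S)$ over deterministic $z\in[0,1]^n$ [13, Proposition 1]. Since $S$ is closed, Fatou's lemma allows us to restrict to $z\in(0,1]^n$. We begin with the lower bound.

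**Proposition 1.** *Let $n\ge k\ge2$ and $0<\gamma\le1/2$. There is a union $S$ of $k$ symmetric slabs such that*

$$v_0(S)\le(2e)^{k-1}\gamma^k/k\qquad\text{and}\qquad v((1+\delta)S)\ge\gamma-\delta\quad\text{for all }\delta\ge0.$$

*Proof.* Put $\ell_j(w):=w_j/2$ for $j<k$ and $\ell_k(w):=-(w_1+\dots+w_{k-1})/(2k-2)$, and let

$$S_j:=\{w:|w_k+\ell_j(w)|\le1-\gamma\},\qquad j=1,\dots,k.$$

Taking for $z$ the $k$th unit vector gives $v((1+\delta)S)\ge1-(1+\delta)(1-\gamma)\ge\gamma-\delta$.

Now let $w\in\Xi\setminus S$ with $w_k\ge0$, and put $s:=w_k-(1-\gamma)\le\gamma$. Since $|\ell_j(w)|\le1/2\le1-\gamma$, every slab is violated on its upper side. Therefore

$$w_j+2s>0\quad(j<k),\qquad \sum_{j<k}(w_j+2s)<4(k-1)s.$$

This forces $s>0$ and confines $(w_1,\dots,w_{k-1})$ to a simplex of volume $(4(k-1)s)^{k-1}/(k-1)!\le(4es)^{k-1}$. By symmetry, $v_0(S)\le\int_0^\gamma(2es)^{k-1}ds$. □

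For $\varepsilon\in(0,1]$, the choice $\gamma=\varepsilon^{1/k}/6$ gives $v_0(S)\le\varepsilon$ and $v(S)\ge\varepsilon^{1/k}/6$. For $0<\delta\le1/4$, the choice $\gamma=2\delta$ gives $v((1+\delta)S)\ge\delta\ge(11\delta)^{1-k}v_0(S)$.

No upper bound is possible without symmetry of the individual pieces. The two convex sets $\{w:|w_1|\le\gamma\pm Mw_2\}$ have a symmetric star-shaped union, for which $v_0\le1/M$ and $v\ge1-\gamma$. With symmetric pieces, Proposition 1 is close to the worst that can happen.

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. For all $n,k\ge1$, $\varepsilon\in(0,1]$ and $S\in\mathcal S_k$ with $v_0(S)\le\varepsilon$,*

$$v(S)\le C\varepsilon^{1/k}\min\{n,\ \log^{5/2}(e/\varepsilon)\}. \tag{2}$$

**Theorem 2.** *For all $n,k\ge1$, $S\in\mathcal S_k$ and $\delta\in(0,1]$,*

$$v((1+\delta)S)\le50\,(100/\delta)^{k-1}v_0(S).$$

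The proofs couple $W=zU$ with a uniform vector $X$ in such a way that $X-W$ avoids any $k$ given strips with controlled probability. This gives Theorem 2 directly. For Theorem 1 the difficulty is that in high dimension $W$ may typically lie within relative distance $1/n$ of $S$. We therefore measure its distance from each piece on a scale adapted to the coupling.

We write $|\cdot|$ for the Euclidean norm and $h_A(\theta):=\sup_{a\in A}\langle\theta,a\rangle$. Three known results will be used.

**(A)** (Prékopa–Leindler [11].) Let $0<\lambda<1$. If nonnegative measurable functions satisfy $h((1-\lambda)a+\lambda b)\ge f(a)^{1-\lambda}g(b)^\lambda$ for all $a,b$, then $\int h\ge(\int f)^{1-\lambda}(\int g)^\lambda$. Consequently, marginals and linear images preserve log-concavity, and a log-concave distribution satisfies $\mu((1-\lambda)A+\lambda B)\ge\mu(A)^{1-\lambda}\mu(B)^\lambda$ for convex $A,B$.

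**(B)** (Kanter [8].) Let $V$ and $V'$ each have independent even unimodal components, with $\Pr(|V_i|\le s)\ge\Pr(|V_i'|\le s)$ for all $i$ and $s$. Then $\Pr(V\in A)\ge\Pr(V'\in A)$ for every closed convex symmetric $A$. This includes the Uniformity Principle.

**(C)** (Fradelizi [6].) A log-concave density $q$ on $\mathbb R^d$ with mean zero satisfies $q(0)\ge e^{-d}\sup q$.

Fix $z\in(0,1]^n$ and put $W:=zU$. Let $I\subset\{1,\dots,n\}$ be a random set, independent of $U$, which contains each $i$ independently with probability

$$p_i:=\min\{1,\,2(1-z_i^2)\}.$$

**Lemma 1.** *There is a random vector $X$, uniform on $\Xi$, with the following properties. For $i\notin I$ we have $X_i=W_i$. For $i\in I$, the component $X_i$ is generated from $U_i$ with its own independent randomness. Given $(I,U)$, the differences $X_i-W_i$ are independent with mean zero, and each has either a nonnegative characteristic function or a log-concave density.*

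*Proof.* We treat one coordinate and omit its index.

Suppose that $z^2\ge1/2$. If the coordinate belongs to $I$, let $X-W$ equal $0$ with probability $1/2$, and $\pm(1-|U|)$ with probability $1/4$ each. The conditional characteristic function is $(1+\cos(t(1-|U|)))/2\ge0$.

A jump occurs with total probability $1-z^2$, so the case $z=1$ is trivial. Given a jump, the law of $X$ is an equal mixture of the uniform laws on $[z,1]$, $[-1,z]$ and their reflections. The density of $X$ on $|x|<z$ and on $z<|x|<1$ is therefore, respectively,

$$\frac z2+\frac{1-z^2}{2(1+z)}=\frac12,\qquad \frac{1-z^2}{4}\Big(\frac1{1-z}+\frac1{1+z}\Big)=\frac12 .$$

Suppose now that $z^2<1/2$, so that the coordinate always belongs to $I$. For $u,x\in(-1,1)$ and integers $m\ge0$, consider the beta-binomial kernel

$$\kappa_m(u,x):=\frac{m+1}2\sum_{j=0}^m b_j(u)b_j(x),\qquad b_j(x):=\binom mj\Big(\frac{1+x}2\Big)^j\Big(\frac{1-x}2\Big)^{m-j}.$$

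The density $(m+1)b_j/2$ has mean $(2j-m)/(m+2)$. Hence $\kappa_m(u,\cdot)$ is a density with mean $mu/(m+2)$. Being symmetric in $u$ and $x$, the kernel preserves the uniform law. For a suitable $m$, some convex combination $\kappa$ of $\kappa_m$ and $\kappa_{m+1}$ has mean $zu$ for all $u$. We draw $X$ from $\kappa(U,\cdot)$.

The polynomial $\kappa(u,\cdot)$ is positive on $(-1,1)$, so it is log-concave there if all its zeros are real. The Legendre polynomials satisfy $\sum_j\binom mj^2a^jb^{m-j}=(a-b)^mP_m\big(\frac{a+b}{a-b}\big)$, which gives

$$\kappa_m(u,x)=\frac{m+1}2\Big(\frac{u+x}2\Big)^mP_m(s),\qquad s:=u+\frac{1-u^2}{u+x}.$$

A nonreal zero $x$ would thus give a nonreal $s$ with

$$\alpha(s-u)+\beta P_{m+1}(s)/P_m(s)=0,$$

where $\alpha,\beta\ge0$ are not both zero. But the recurrence $(m+1)P_{m+1}=(2m+1)sP_m-mP_{m-1}$ shows by induction that the imaginary part of $P_{m+1}(s)/P_m(s)$ has the same sign as that of $s$. This is a contradiction. □

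**Lemma 2.** *Condition on $(I,U)$. For any $\theta_1,\dots,\theta_k\in\mathbb R^n$ and $R_1,\dots,R_{k-1}\ge1$, the event*

$$\langle\theta_j,X-W\rangle\notin[1,R_j]\ \ (j<k),\qquad\langle\theta_k,X-W\rangle\le0 \tag{3}$$

*has probability at least $\frac12\,25^{-k}\prod_{j<k}(R_j+1)^{-1}$.*

*Proof.* We first show that a log-concave density $\rho$ on $\mathbb R^d$ with mean zero is at least $25^{-d}$ times a density whose characteristic function is nonnegative.

Put $M:=\sup\rho$, $\psi(x):=\min\{\rho(x),\rho(-x)\}$ and $m:=\int\psi$. Let $q(s):=2^d\int\rho(s+t)\rho(s-t)\,dt$ be the density of the average of two independent samples from $\rho$. By log-concavity,

$$\sup q\ge\int q\rho\ge\Big(\int\rho^{3/2}\Big)^2\ge(4/9)^dM.$$

The last step follows by integrating $\rho((2x+x_0)/3)^{3/2}\ge\rho(x)\rho(x_0)^{1/2}$ over $x$. Also $q(0)\le2^dMm$, so (C) gives $m\ge(2/(9e))^d$.

The average of two independent samples from the even log-concave density $\psi/m$ has a nonnegative characteristic function. Its density is

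$$\frac{2^d}{m^2}\int\psi(s+t)\psi(s-t)\,dt\le\frac{2^d\psi(s)}{m^2}\int\sqrt{\psi(s+t)\psi(s-t)}\,dt\le\frac{2^d\psi(s)}m\le25^d\rho(s).$$

This proves the claim.

By Lemma 1, the vector $N:=(\langle\theta_j,X-W\rangle)_{j\le k}$ is a sum of two independent vectors. One has a nonnegative characteristic function. The other is zero or has a mean-zero log-concave density on a subspace of $\mathbb R^k$. Hence the law of $N$ is at least $25^{-k}$ times the law of a vector $N'$ with nonnegative characteristic function.

Let $F_j$ be the extension with period $R_j+1$ of the function $\max\{0,1-|s|\}$ on $[-1,R_j]$. It is even, takes values in $[0,1]$, and vanishes on $[1,R_j]$. Its Fourier coefficients are nonnegative and summable, with constant term $1/(R_j+1)$. Expanding and discarding the other terms, we get

$$\mathbb E\prod_{j<k}F_j(N_j')\ge\prod_{j<k}(R_j+1)^{-1}.$$

Since $N'$ is symmetric, at least half of this expectation comes from the event $N_k'\le0$. □

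The next three lemmas serve to bound the probability that $W$ lies just outside a convex set.

**Lemma 3.** *Let $x$ be a log-concave random vector, $T$ a compact convex set of pairs, and $y,\eta$ fixed vectors. If $\Pr((x,\eta)\in T)\ge e^{-L}$, then for $0<t<1$,*

$$\Pr\big((x,y)\in T,\ (x,(1-t)y+t\eta)\notin T\big)\le tL.$$

*Proof.* Let $A_s$ be the convex set of those $x$ for which $(x,(1-s')y+s'\eta)\in T$ for some $s'\in[s,1]$. Then $(1-t)A_0+tA_1\subset A_t\subset A_0$, and (A) gives $\Pr(A_t)\ge e^{-tL}\Pr(A_0)$. By convexity of $T$, the event in question lies in $A_0\setminus A_t$. □

Denote by $W^t$ the vector obtained from $W$ by multiplying the components indexed by $I$ by $1-t$.

**Lemma 4.** *If $A$ is compact, convex and symmetric, $\Pr(U\in A)\ge e^{-L}$ and $0<t\le1/10$, then*

$$\Pr(W^t\in A)\le\Pr(W\in A)+10tL.$$

*Proof.* We need a version of (A) with a separate weight for each coordinate. Let $\lambda_i\in(0,1)$ and $\lambda_i\le\Lambda$. Suppose that bounded nonnegative measurable functions on $\Xi$ satisfy $h\big(((1-\lambda_i)a_i+\lambda_ib_i)_i\big)\ge f(a)g(b)^\Lambda$ for all $a,b\in\Xi$. Then

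$$\mathbb Eh(U)\ge\mathbb Ef(U)\,\big(\mathbb Eg(U)\big)^\Lambda. \tag{4}$$

Indeed, for $n=1$, (A) and Jensen's inequality give

$$\mathbb Eh\ge\big(\mathbb Ef^{1/(1-\lambda_1)}\big)^{1-\lambda_1}\big(\mathbb Eg^{\Lambda/\lambda_1}\big)^{\lambda_1}\ge\mathbb Ef\,(\mathbb Eg)^\Lambda .$$

The general case follows by integrating one coordinate at a time.

The components of $W^t$ are independent, even and unimodal. The density of $W_i^t$ is at most $1/(2z_i')$, where $z_i':=z_i/(1+2p_it)$. By (B), $\Pr(W^t\in A)\le\Pr(z'U\in A)$.

Put $\bar z_i:=z_i(1+p_i/4)$, and note that $\bar z_i\le z_i(3-z_i^2)/2\le1$. Let $z'':=(1-8t)z'+8t\bar z$. Since $z_i'\ge z_i(1-2p_it)$, we have $z''\ge z$. Hence $\lambda_i:=8t\bar z_i/z_i''\le10t$. Apply (4) to the indicators of $z'a\in A$, $\bar zb\in A$ and $z''u\in A$. Together with (B) this gives

$$\Pr(W\in A)\ge\Pr(z''U\in A)\ge\Pr(z'U\in A)\Pr(\bar zU\in A)^{10t}\ge\Pr(W^t\in A)\,e^{-10tL},$$

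and the assertion follows. □

**Lemma 5.** *Let $d\ge1$ and $L\ge1$. Let $G\subset\mathbb R^d$ be a compact convex symmetric set containing at least the fraction $e^{-L}$ of $[-1,1]^d$, and put $D:=\{u\in G:|u|\le1\}$. There is a random vector $\eta$ with values in $G$ such that, for every $\theta\ne0$,*

$$\Pr\big(\langle\theta,\eta\rangle>h_D(\theta)/(64L)\big)\ge1/4 .$$

*Proof.* Let $c(s):=\cos(\pi s/2)$ on $[-1,1]$ and $c(s):=0$ elsewhere. Then $\int c^2=1$ and $\int(c')^2=\pi^2/4$. Put $\varphi(x):=\prod_ic(x_i)^2$, let $\zeta$ have density proportional to $\varphi\mathbb 1_{2G}$, and set $\eta:=\zeta/2$.

Given $\theta$, choose $u\in D/4$ with $\langle\theta,u\rangle=\tau:=h_D(\theta)/4$, and consider

$$\psi(x):=\sqrt{\varphi(x+u)\varphi(x-u)}=\prod_ic(x_i+u_i)\,c(x_i-u_i).$$

The $i$th factor is even, log-concave and supported in $[-1,1]$. Its integral is

$$1-\tfrac12\int\big(c(s+u_i)-c(s-u_i)\big)^2ds\ge1-\pi^2u_i^2/2.$$

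Thus $\int\psi\ge1-\pi^2/32>1/2$, and (B) gives $\int_G\psi\ge e^{-L}/2$. Half of the last integral comes from $G_+:=\{x\in G:\langle\theta,x\rangle>0\}$. The Cauchy–Schwarz inequality now yields $\int_{G_++u}\varphi\ge e^{-2L}/16$.

Since $G_++u\subset2G$, the function $H(s):=\Pr(\langle\theta,\zeta\rangle>s)$ satisfies $H(\tau)\ge e^{-2L}/16$. It is log-concave and $H(0)=1/2$. Therefore

$$H\big(\tau/(8L)\big)\ge\tfrac12\big(e^{-2L}/8\big)^{1/(8L)}\ge1/4,$$

as required. □

We can now confine a convex symmetric set, apart from a negligible event, to a strip of the kind appearing in Lemma 2.

**Lemma 6.** *Let $A\subset\mathbb R^n$ be nonempty, compact, convex and symmetric, and let $L\ge1$. There are an event $E$ with $\Pr(E)\le2e^{-L}$ and a measurable function $r=r(I,U)\in[0,1]$, positive when $W\notin A$, such that:*

*(i) $\Pr(W\notin A,\ r\le s)\le960L^2s$ for all $s>0$;*

*(ii) for each value of $(I,U)$ with $W\notin A$ there is $\theta\in\mathbb R^n$ for which*

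$$\Pr\big(X\in A,\ E^c,\ \langle\theta,X-W\rangle\notin[1,6\sqrt L/r]\ \big|\ I,U\big)\le e^{-L}.$$

*Proof.* If $\Pr(X\in A)<2e^{-L}$, take $E:=\{X\in A\}$ and $r:=1$. Assume from now on that $\Pr(X\in A)\ge2e^{-L}$. When $I=\emptyset$ we have $X=W^t=W$ and set $r:=1$. This case contributes nothing to the exceptional events below.

For fixed $I\ne\emptyset$ write $W=(x,y)$, where $x:=W_{I^c}$ and $y:=W_I$. Then $X=(x,X_I)$, and $x$ is uniform on a box and independent of $(y,X_I)$. Denote by $A_x\subset\mathbb R^I$ the section of $A$ at $x$, and define

$$G:=\{\eta\in\mathbb R^I:\ \Pr\nolimits_x((x,\eta)\in A)\ge e^{-L}\},\qquad D:=\{u\in G:|u|\le1\}.$$

The set $G$ is compact and symmetric, and it is convex by (A). By (B), $\Pr((x,U_I)\in A\mid I)\ge2e^{-L}$. Hence $G$ contains at least the fraction $e^{-L}$ of $[-1,1]^I$. In particular, Lemma 5 applies and $0$ is an interior point of $D$. Regarding $\mathbb R^I$ as a subspace of $\mathbb R^n$, put

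$$E:=\{X\in A,\ X_I\notin G\},\qquad r:=\min\big\{1,\ \inf\{s\ge0:W\in A+sD\}\big\}.$$

Conditioning on $(I,X_I)$ shows that $\Pr(E)\le e^{-L}$. By compactness, $r>0$ when $W\notin A$.

(i) Put $t:=64Ls$. We may assume $t\le1/10$, since otherwise the bound exceeds $1$. Let $T:=A+sD$, so that $r\le s$ means $W\in T$. Given $I$, take $\eta$ from Lemma 5, independently of $U$.

Suppose that $W\in T$ and $W^t\notin A$. Then $A_x$ is nonempty and does not contain $(1-t)y$. So there is $\theta\ne0$ with $h_{A_x}(\theta)\le\langle\theta,(1-t)y\rangle$. With probability at least $1/4$ we have $t\langle\theta,\eta\rangle>sh_D(\theta)$, and then $(1-t)y+t\eta\notin A_x+sD$. Since $\eta\in G$ and $T\supset A$, Lemma 3 applies conditionally on $(I,y,\eta)$. It gives

$$\Pr(W\in T,\ W^t\notin A)\le4\Pr\big(W\in T,\ (x,(1-t)y+t\eta)\notin T\big)\le4tL.$$

Next, Lemma 4 and Lemma 3 with $\eta=0\in G$ give

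$$\Pr(W^t\in A,\ W\notin A)=\Pr(W^t\in A)-\Pr(W\in A)+\Pr(W\in A,\ W^t\notin A)\le11tL.$$

Adding the two estimates, we obtain $\Pr(W\in T\setminus A)\le15tL=960L^2s$.

(ii) On the event $\{X\in A\}\cap E^c$ we have $X_I\in A_x\cap G$. We may therefore assume that $A_x\neq\emptyset$.

If $y\notin2G$, choose $a$ with $\langle a,y\rangle>2h_G(a)$ and put $\theta:=-2a/\langle a,y\rangle$. Then $\langle\theta,\eta-y\rangle\in[1,3]$ for every $\eta\in G$, which suffices.

Suppose that $y\in2G$. Separating $y$ from $A_x+(r/2)D$ and normalizing, we find $\theta\in\mathbb R^I$ such that

$$h_D(\theta)=2/r,\qquad\langle\theta,\eta-y\rangle\ge1\quad\text{for all }\eta\in A_x.$$

The set $D$ is the intersection of $G$ with the unit ball, and both contain $0$ in their interior. By the infimal convolution formula for support functions, we can write $\theta=\theta'+\theta''$ with $h_G(\theta')+|\theta''|=2/r$.

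If $X_I\in G$, then $\langle\theta',X_I-y\rangle\le3h_G(\theta')$. Given $(I,U)$, the components of $X_I$ are independent, lie in $[-1,1]$, and have means $y_i$. Hoeffding's inequality [7] therefore gives

$$\Pr\big(\langle\theta'',X_I-y\rangle>\sqrt{2L}\,|\theta''|\ \big|\ I,U\big)\le e^{-L}.$$

Outside this event, $X_I\in A_x\cap G$ implies $1\le\langle\theta,X_I-y\rangle\le6\sqrt L/r$. □

In proving the theorems we may intersect each $S_j$ with $\Xi$, and so assume that it is compact.

*Proof of Theorem 2.* Fix $(I,U)$ with $W\notin(1+\delta)S$. For each $j$ there is $a_j$ such that $|\langle a_j,\cdot\rangle|\le1$ on $S_j$ and $\tau_j:=\langle a_j,W\rangle>1+\delta$. With $\theta_j:=-a_j/(\tau_j-1)$ we have

$$\langle\theta_j,w-W\rangle\in[1,\,1+2/\delta]\quad\text{for all }w\in S_j.$$

Thus event (3), with $R_j=1+2/\delta$, implies $X\notin S$. Lemma 2 gives

$$\Pr(X\notin S\mid I,U)\ge\tfrac12\,25^{-k}(\delta/4)^{k-1}.$$

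Integrate over the event $W\notin(1+\delta)S$ and take the supremum over $z$. □

*Proof of Theorem 1.* Let $B:=\{W\notin S\}$ and $\beta:=\Pr(B)$. We may assume $\beta>0$. Put $L:=\log(3k/\varepsilon)$, and for $j<k$ let $E_j$ and $r_j$ be given by Lemma 6 with $A=S_j$.

Fix a value of $(I,U)$ in $B$. For $j<k$ take $\theta_j$ from Lemma 6(ii) and put $R_j:=6\sqrt L/r_j$. Choose $\theta_k$ so that $\langle\theta_k,w-W\rangle>0$ on $S_k$. On event (3), either $X\notin S$, or for some $j<k$ the event $E_j$ or the event of Lemma 6(ii) occurs. Hence Lemma 2 gives

$$\Pr(X\notin S\mid I,U)+\sum_{j<k}\big[\Pr(E_j\mid I,U)+e^{-L}\big]\ge\frac{25^{-k}}2\prod_{j<k}\frac{r_j}{7\sqrt L}.$$

Integrating over $B$ and using $3ke^{-L}=\varepsilon$, we obtain

$$2\varepsilon\ge\tfrac12\,25^{-k}(7\sqrt L)^{1-k}\,\beta\;\mathbb E\Big[\prod_{j<k}r_j\ \Big|\ B\Big]. \tag{5}$$

Put $M:=960L^2/\beta\ge1$. By Lemma 6(i),

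$$\mathbb E[\log(1/r_j)\mid B]\le\int_0^\infty\min\{1,Me^{-s}\}\,ds=\log(eM).$$

By Jensen's inequality, the conditional expectation in (5) is at least $(eM)^{1-k}$. Consequently

$$\beta^k\le4\cdot25^k\big(6720\,e\,L^{5/2}\big)^{k-1}\varepsilon .$$

If $\varepsilon\le e^{-k}$, then $L\le2\log(e/\varepsilon)$, and the logarithmic bound in (2) follows. If $\varepsilon>e^{-k}$, it follows from $\beta\le1<e\,\varepsilon^{1/k}$.

For the bound involving $n$, put $\delta:=100\varepsilon^{1/k}$. We may assume $\delta\le1$. The density of $W/(1+\delta)$ is at most $(1+\delta)^n$ times that of $W$, so $\Pr(W\in S)\ge(1+\delta)^{-n}\Pr(W\in(1+\delta)S)$. By Theorem 2,

$$\beta\le n\delta+50(100/\delta)^{k-1}\varepsilon\le150\,n\,\varepsilon^{1/k}.$$

Taking the supremum over $z$ completes the proof. □

As in [13], level sets carry the result over to objective functions.

**Corollary 1.** *Let $\varepsilon\in(0,1]$ and $\omega:=2C\varepsilon^{1/k}\log^{5/2}(e/\varepsilon)$.*

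*(a) Let $g$ be the maximum of $k$ even, quasi-concave, upper semicontinuous functions from $\Xi$ to $[0,1]$. If $\mathbb Eg(U)\ge1-\varepsilon$, then $\int g\,d\mu\ge1-\omega$ for every $\mu\in\mathcal P$.*

*(b) Let $Y$ have independent even unimodal components, $z\in[0,1]^n$ and $S\in\mathcal S_k$. If $\Pr(Y\notin S)\le\varepsilon$, then $\Pr(zY\notin S)\le\omega$.*

*Proof.* Each set $\{g\ge t\}$ is empty or belongs to $\mathcal S_k$. The numbers $\varepsilon_t:=\Pr(g(U)<t)$ satisfy $\int_0^1\varepsilon_t\,dt\le\varepsilon$. Theorem 1, applied with $\max\{\varepsilon_t,\varepsilon\}$, gives

$$\mu(g<t)\le C(\varepsilon_t+\varepsilon)^{1/k}\log^{5/2}(e/\varepsilon).$$

For an empty level set this inequality is trivial. Integration and Jensen's inequality prove (a).

For (b), write $Y=UZ$ with $Z\ge0$ independent of $U$, by Khintchine's theorem. Apply the same argument to the sets $\{u:uZ\in S\}$, averaging over $Z$ instead of $t$. □

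After simultaneous diagonalization, part (b) compares two centered Gaussian vectors whose covariance matrices are ordered. It is thus a version of Anderson's inequality [1] for unions. For Gaussian vectors and $k=2$, the bound $\sqrt\varepsilon$ already follows from [1] and Royen's correlation inequality [12]. That argument is unavailable on the cube: each of the slabs $|w_1\pm w_2|\le1$ misses a quarter of the square, yet together they cover it. We know of no earlier dimension-free bound on (1) over $\mathcal S_k$, for any $k\ge2$, that tends to zero with $v_0(S)$.

Several ingredients of the proofs are classical. The kernels $\kappa_m$ are those of the beta-binomial Gibbs sampler (see [4]). Lazy steps and Fejér-type minorants are standard in Littlewood–Offord theory and in estimates for Bohr sets (see [14]). Lemma 5 adapts the usual lower bound on the Gaussian measure of a shifted symmetric set.
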